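# A short proof that cover inequality separation is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan et al. (Oper. Res. Lett. 23 (1998) 35–40) proved that deciding whether a given optimal solution to the LP relaxation of a binary integer program violates a cover inequality is NP-complete, even for one constraint. We replace their three reductions and asymptotic estimates by a single reduction that appends two items to a partition instance. We also shorten the arguments for optimal extreme points, where the problem is NP-complete in general and solvable in linear time for a constant number of constraints.

*Keywords:* Integer programming; Cover inequalities; Separation problem; Partition problem

## 1. Introduction

A cutting plane algorithm separates points that are delivered by a linear program. A hardness proof for a separation problem should therefore produce such points. For cover inequalities, separation is a knapsack problem whose objective is determined by the LP solution, and Crowder et al. [1] conjectured that it can be solved in polynomial time. Klabjan, Nemhauser and Tovey [7] showed that it is NP-hard, even for integer programs with one constraint. This note gives a short proof of their theorem, using only the NP-completeness of the partition problem.

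An earlier hardness proof is due to Ferreira [4], but, as explained in [7], it does not tie the point to the LP relaxation. Gu et al. [6] proved hardness for lifted cover inequalities. Del Pia et al. [2] did so for extended cover and $(1,k)$-configuration inequalities, by reductions that take the theorem of [7] as their starting point.

Let $A\in\mathbb{Z}_+^{m\times n}$, $d\in\mathbb{Z}_+^m$ and $c\in\mathbb{Q}^n$. The binary integer program $\max\{cx: Ax\le d,\ x\in\{0,1\}^n\}$ has the LP relaxation

$$\max\{cx:\ Ax\le d,\ 0\le x\le 1\}. \tag{1}$$

Write $N=\{1,\dots,n\}$, and $v(S)=\sum_{i\in S}v_i$ for a vector $v$. A *cover* of a row $(a,b)$ of $(A,d)$ is a set $C$ with $a(C)\ge b+1$. It gives the valid *cover inequality* $x(C)\le |C|-1$. A solution $x^*$ to Eq. (1) violates this inequality exactly when

$$\sum_{i\in C}(1-x_i^*)<1, \tag{2}$$

and we then call $C$ a *violated cover*. The terms in Eq. (2) are nonnegative, so every violated cover contains a violated minimal cover. Requiring minimality thus makes no difference in the following problem.

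**Problem DSP**

*Input:* $(A,d,c)$ and a rational optimal solution $x^*$ to Eq. (1).

*Output:* Does some row of $(A,d)$ have a violated cover?

DSP is in NP, the certificate being the row and the cover. In Section 2 we prove that it is NP-complete for one constraint. Section 3 treats the case in which $x^*$ is an extreme point. The theorems are numbered as in [7].

We keep two ideas from [7]. One is to make $1-x_i^*$ proportional to $a_i$, so that the weight of a violated cover is bounded on both sides. The other is to obtain optimality from $c=a$ and $ax^*=b$. In [7] these choices put a sum of squares into $b$. Controlling it takes two intermediate NP-complete problems, six auxiliary items and asymptotic estimates. The new step here is to cancel the sum of squares with one extra coordinate of $x^*$. About that coordinate we then need only that it lies between $0$ and $1/2$.

Our extra items are heavy, so that every cover must use one. Heavy items, with value 1 in the LP solution, are used in this way in [2]. The partition problem together with $c=a$ also appears in [3], for a different family of inequalities.

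## 2. DSP is NP-hard for a single constraint

The following problem is NP-complete, see [5, Problem SP12].

**Partition problem PP**

*Input:* Positive integers $w_1,\dots,w_n$ and $t$ with $w(N)=2t$.

*Output:* Does some $S\subseteq N$ satisfy $w(S)=t$?

We may assume that $w_i\le t$ for all $i$. Otherwise the answer is no, and the input can be replaced by the no-instance $w=(2,2,2)$, $t=3$.

**Theorem 1.** *DSP is NP-complete, even if Eq. (1) has a single constraint $ax\le b$ and $c=a$.*

**Proof.** Given an input for PP, let $K=2t+2$ and $Q=\sum_{i\in N}w_i^2$. Define

$$a=c=(w_1,\dots,w_n,\ K,\ K),\qquad b=3t+1,$$

$$x^*=\Bigl(1-\frac{w_1}{K},\ \dots,\ 1-\frac{w_n}{K},\ \ \frac12,\ \ \frac{Q}{K^2}\Bigr).$$

These data can be computed in polynomial time. Since $Q\le t\,w(N)=2t^2<K^2/2$, all coordinates of $x^*$ lie in $(0,1)$ and the last two are at most $1/2$. Moreover,

$$ax^*=\Bigl(2t-\frac QK\Bigr)+(t+1)+\frac QK=b.$$

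As $c=a$, the point $x^*$ is optimal, and we have an input for DSP.

Suppose that $w(S)=t$. Then $S\cup\{n+1\}$ has weight $t+K=b+1$, so it is a cover. It is violated because $t/K+1/2<1$.

Conversely, let $C$ be a violated cover and put $S=C\cap N$. Since $w(N)\le b$, the set $C$ contains $n+1$ or $n+2$. Each of these contributes at least $1/2$ to the sum in Eq. (2), so $C$ contains exactly one of them. The cover condition and Eq. (2) now give

$$w(S)+K\ge 3t+2\qquad\text{and}\qquad \frac{w(S)}{K}+\frac12<1.$$

Thus $t\le w(S)<t+1$, that is, $w(S)=t$. □

## 3. The separation problem at extreme points

The second problem studied in [7] restricts the point to be separated.

**Problem DSP1**

*Input:* $(A,d,c)$ and an extreme point $x^*$ that is optimal for Eq. (1).

*Output:* Does some row of $(A,d)$ have a violated cover?

For few constraints we enumerate subsets of the fractional coordinates, as in [7]. The median-finding subroutine used there is not needed to decide DSP1.

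**Theorem 2.** *DSP1 can be solved with $O(mn+m^22^m)$ arithmetic operations. This bound is linear if $m$ is constant, and polynomial if $m$ is logarithmic in the input size.*

**Proof.** Let $I=\{i:x_i^*=1\}$ and $F=\{i:0<x_i^*<1\}$. Since $x^*$ is an extreme point, the columns of $A$ indexed by $F$ are linearly independent, so $|F|\le m$. By Eq. (2), a violated cover is contained in $I\cup F$, and it remains a violated cover when all of $I$ is added to it. Hence it suffices to test the sets $I\cup S$ with $S\subseteq F$. For each row, we compute $a(I)$ once and then test each of the at most $2^m$ sets with $O(m)$ operations. □

In [7] polynomial time is also asserted for polylogarithmic $m$. Both the bound obtained there and the one above are only quasi-polynomial in that range, and we do not claim this extension.

For an unrestricted number of constraints, we add rows that make $x^*$ an extreme point and have no violated covers. The form of these rows is taken from [7]. By imposing them on the auxiliary variables as well, we avoid the cycle constraints and the parity cases used there.

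**Theorem 3.** *DSP1 is NP-complete when the number of constraints is part of the input.*

**Proof.** Membership in NP follows as for DSP. Take $a,b,x^*$ from the proof of Theorem 1. Add three variables, indexed by $U=\{n+3,n+4,n+5\}$, and set $a_j=0$ and $x_j^*=1/2$ for $j\in U$. The constraints are $ax\le b$ and

$$x_j+2x(U)\le x_j^*+3,\qquad j=1,\dots,n+5. \tag{3}$$

Multiplying Eq. (3) by $K^2$ makes the data integral. Let $c$ be the sum of all rows of the resulting matrix. Every row is tight at $x^*$, so $x^*$ is optimal.

Suppose that $x$ satisfies Eq. (3) with equality, and let $h=x-x^*$. Then $h_j=-2h(U)$ for all $j$. Summing over $j\in U$ gives $h(U)=-6h(U)$, so $h(U)=0$ and $h=0$. Therefore $x^*$ is an extreme point.

A set satisfying Eq. (2) contains at most one index of $U$. Its weight in any row of Eq. (3), before scaling, is then at most $1+2=3$, so it is not a cover of that row. A violated cover can thus come only from $ax\le b$, where indices in $U$ have weight zero and can be dropped. By the proof of Theorem 1, one exists if and only if the answer to PP is yes. □

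## References

[1] H. Crowder, E.L. Johnson, M.W. Padberg, Solving large-scale zero-one linear programming problems, Oper. Res. 31 (1983) 803–834.

[2] A. Del Pia, J. Linderoth, H. Zhu, On the complexity of separating cutting planes for the knapsack polytope, Math. Program. 206 (2024) 33–59; arXiv:2111.06556.

[3] A. Del Pia, J. Linderoth, H. Zhu, New classes of facets for complementarity knapsack problems, arXiv:2203.02873, 2022.

[4] C.E. Ferreira, On combinatorial optimization problems arising in computer systems design, Ph.D. Thesis, Technische Universität Berlin, 1994.

[5] M.R. Garey, D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, Freeman, San Francisco, 1979.

[6] Z. Gu, G.L. Nemhauser, M.W.P. Savelsbergh, Lifted cover inequalities for 0-1 integer programs: Complexity, INFORMS J. Comput. 11 (1999) 117–123.

[7] D. Klabjan, G.L. Nemhauser, C. Tovey, The complexity of cover inequality separation, Oper. Res. Lett. 23 (1998) 35–40.
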